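\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\mathbb{A}}\newcommand{\bU}{\mathbb{U}}\newcommand{\bB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cU}{\mathcal{U}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cJ}{\mathcal{J}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\allowdisplaybreaks

\title{Secret Sharing from Vector Gaussian Sources:\\ Rate-Limited Capacity of Separated Sources and Their Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider secret sharing among parties who observe correlated Gaussian random variables and are connected by a one-way public channel of limited rate. Rana, Chou, and Kwon found the secret capacity when the dealer observes a scalar. Here the dealer observes a vector of any dimension. Our main result is a log-determinant formula for the capacity, at every public rate, of \emph{separated} sources, for which one Gaussian observation lies between all unauthorized and all authorized sets in the degradation order. Every scalar source with positive capacity is separated, so the scalar theorem is a special case. We then determine the capacity of independent separated sources combined through an arbitrary access structure, as an optimization over almost entropic functions. When the dealer has an independent scalar link to each participant, this covers every access structure and is explicit for every threshold. Finally, we show that the log-determinant formula can fail if authorized and unauthorized sets are only ordered pair by pair.
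\end{abstract}

\section{Introduction}
Secret sharing goes back to Shamir \cite{shamir} and Blakley \cite{blakley}. A dealer wishes to make a secret available to certain sets of participants and to keep it from all other sets. Classical schemes take private channels from the dealer for granted. Such channels can be replaced by a noisy broadcast channel \cite{zou}, or by correlated observations together with a public channel \cite{cn10,chou}.

For Gaussian observations, Rana, Chou, and Kwon \cite[Theorem~1]{rck} determined the optimal trade-off between secret rate and public rate when the dealer's observation is a scalar. Each set of participants is then described by one signal-to-noise ratio, and the capacity is the secret-key capacity of the weakest authorized set against the strongest unauthorized set. In this paper the dealer observes a vector, as it does when it has several antennas or measures a different channel gain for each participant. A set of participants is now described by a matrix. There need be no weakest or strongest set, and the capacity can be smaller than the secret-key capacity of every pair of sets.

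Our converse rests on an extremal inequality that controls all sets with a single Gaussian test channel. To prove it, we show that a strategy that outperforms a given Gaussian test channel supplies a direction in which that test channel can be improved. The direction is an average of estimation error matrices along a ray of observations. The monotonicity we use is a form of the single-crossing property of \cite{gwsv,bustin}, and the integration along a ray is inspired by semigroup proofs of Brascamp--Lieb inequalities \cite{cce}. Our separation assumption is the counterpart for sources of the assumption made for degraded compound channels in \cite{wein,ekrem}. The achievability proof uses the random binning method of \cite{osrb}.

The closest earlier results are the following. Watanabe and Oohama \cite{wo} solved the vector problem for one decoder and one eavesdropper. They need no ordering assumption, so our result does not contain theirs. Product sources \cite{lcv} and an additional private channel \cite{xu} have also been treated for one decoder and one eavesdropper. For several decoders and an eavesdropper without observations, the optimality of Gaussian test channels is known from \cite{lccv}. Compound discrete sources are studied in \cite{tbs}, and multi-antenna decoders and eavesdroppers under channel uncertainty in \cite{yc}. Later work on secret sharing from sources gives explicit codes \cite{sc} and treats additive access structures \cite{mc}. With unlimited communication, \cite{chou} solves threshold structures for sources made of pairwise keys. We know of no earlier rate-limited capacity result for a vector Gaussian dealer with several incomparable decoders and several incomparable eavesdroppers.

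Our contributions are as follows. (i) We find the secret capacity of separated sources in every dimension, which extends \cite[Theorem~1]{rck}. For the thresholds $1$ and $L$, where $L$ is the number of participants, every source is separated. (ii) We find the secret capacity of independent separated sources combined through any access structure. Such a product is in general not separated. (iii) For independent scalar links we obtain an explicit trade-off for all thresholds, and an exact correspondence with classical secret sharing for all other access structures. (iv) We show that separation cannot be weakened to pairwise degradation in (i). We do not determine the capacity of arbitrary vector sources.

Section~\ref{s:not} fixes notation and Section~\ref{s:ps} describes the model. The results are stated in Section~\ref{s:main} and proved in Sections~\ref{s:conv}--\ref{s:prod} and the appendices. Section~\ref{s:end} concludes.

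\section{Notation}\label{s:not}
Logarithms are natural. For integers $a,b$, let $\iv ab\triangleq\{a,\dots,b\}$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We write $X^n=(X(1),\dots,X(n))$ for $n$ independent copies of $X$, and $Z_\cJ\triangleq(Z_j)_{j\in\cJ}$. The subscript $-j$ stands for all indices other than $j$. The symbols $N,N'$ denote standard Gaussian vectors independent of everything else.

A function $g$ on the subsets of $\iv0m$ is \emph{almost entropic} if it is a limit of functions $\cJ\mapsto H(Z_\cJ)$ with $Z_0,\dots,Z_m$ finite-valued. These functions are non-decreasing and submodular, and they form a closed convex cone \cite{zy}. We write $g(j)$ for $g(\{j\})$.

\section{Problem Statement}\label{s:ps}
Let $\cL\triangleq\iv1L$ be the set of participants. The vector $X\in\mathbb R^d$ and the vectors $Y_1,\dots,Y_L$, of any dimensions, are zero-mean and jointly Gaussian with a non-singular covariance matrix. An access structure is a family $\bA$ of subsets of $\cL$, closed under taking supersets, with $\cL\in\bA$ and $\emptyset\notin\bA$. Its members are authorized, and the members of $\bU\triangleq2^\cL\setminus\bA$ are unauthorized.

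\begin{definition}
In a strategy of length $n$ with rates $(R_p,R_s)$, the dealer uses $X^n$ and local randomness to produce a secret $S\in\mathcal S\triangleq\iv1{\lceil e^{nR_s}\rceil}$ and a discrete public message $M$ with $H(M)\le nR_p$. Each $\cA\in\bA$ forms an estimate $\widehat S(\cA)$ from $(M,Y_\cA^n)$.
\end{definition}

\begin{definition}
The pair $(R_p,R_s)$ is achievable if some sequence of strategies with these rates satisfies
\begin{align}
\lim_{n\to\infty}\max_{\cA\in\bA}\mathbb P[\widehat S(\cA)\ne S]&=0,\label{e:rel}\\
\lim_{n\to\infty}\max_{\cU\in\bU}\big(\log|\mathcal S|-H(S|M,Y_\cU^n)\big)&=0.\label{e:sec}
\end{align}
The secret capacity $C_s(\bA,R_p)$ is the supremum of the rates $R_s$ for which $(R_p,R_s)$ is achievable.
\end{definition}

\begin{remark}
Condition \eqref{e:sec} is equivalent to the secrecy and uniformity conditions of \cite{rck} taken together. The scheme in \cite{rck} also uses local randomness. The dealer can obtain it from one extra sample, since the fractional part of a large multiple of a coordinate of $X$ is arbitrarily close, in total variation, to being uniform and independent of $Y_\cL$.
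\end{remark}

We describe $\cT\subseteq\cL$ by its \emph{precision matrix}
\[
\Lambda_\cT\triangleq\operatorname{Cov}(X|Y_\cT)^{-1}.
\]
After an invertible linear map, $Y_\cT=H_\cT X+N$, and then $\Lambda_\cT=\Lambda_\emptyset+H_\cT^TH_\cT$. For any $\Lambda\succeq\Lambda_\emptyset$, define
\[
Y_\Lambda\triangleq(\Lambda-\Lambda_\emptyset)X+(\Lambda-\Lambda_\emptyset)^{1/2}N .
\]
We use two standard facts. First, $H_\cT^TY_\cT$ is a sufficient statistic of $Y_\cT$ for $X$ and has the conditional law of $Y_{\Lambda_\cT}$. Second, if $\Delta\succeq0$ and $Z=\Delta X+\Delta^{1/2}N'$, then $Y_\Lambda+Z$ is a sufficient statistic of $(Y_\Lambda,Z)$ and has the conditional law of $Y_{\Lambda+\Delta}$. Hence, if $\Lambda_\cT\preceq\Lambda_{\cT'}$, then $Y_\cT$ is \emph{degraded} with respect to $Y_{\cT'}$: some channel applied to $Y_{\cT'}$ reproduces the joint law of $(X,Y_\cT)$.

\begin{definition}
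The source is \emph{separated} for $\bA$ if there is a symmetric matrix $\Lambda^\star$ such that
\begin{equation}\label{e:sep}
\Lambda_\cU\preceq\Lambda^\star\preceq\Lambda_\cA\qquad\text{for all }\cA\in\bA,\ \cU\in\bU .
\end{equation}
\end{definition}
No order is required within $\bA$ or within $\bU$, and $\Lambda^\star$ need not be the precision matrix of a set of participants.

\section{Main Results}\label{s:main}
\subsection{Results for separated sources}
For $\Lambda\succ0$ and $Q\succeq0$, let
\[
\varphi(\Lambda,Q)\triangleq\frac12\log\frac{\det(\Lambda+Q)}{\det\Lambda},
\]
and define
\begin{equation}\label{e:CG}
C_G(\bA,R_p)\triangleq\max_{\substack{Q\succeq0\\ \max_{\cA\in\bA}\varphi(\Lambda_\cA,Q)\le R_p}}\Big[\min_{\cU\in\bU}\varphi(\Lambda_\cU,Q)-\max_{\cA\in\bA}\varphi(\Lambda_\cA,Q)\Big].
\end{equation}
The feasible sets are compact and nested, so $C_G$ is non-decreasing and right-continuous in $R_p$. Also, $C_G(\bA,0)=0$.

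\begin{theorem}\label{t:main}
Let $d\ge1$. If the source is separated for $\bA$, then for every $R_p\ge0$,
\[
C_s(\bA,R_p)=C_G(\bA,R_p).
\]
The equality also holds, with both sides zero, if $\Lambda_\cA\preceq\Lambda_\cU$ for some $\cA\in\bA$ and $\cU\in\bU$.
\end{theorem}
\begin{proof}
See Section~\ref{s:conv} for the converse and Section~\ref{s:ach} for the achievability.
\end{proof}

For $d=1$ the two cases are exhaustive. Put $\lambda_a\triangleq\min_\cA\Lambda_\cA$ and $\lambda_u\triangleq\max_\cU\Lambda_\cU$. If $\lambda_a\ge\lambda_u$, the objective in \eqref{e:CG} is non-decreasing in $Q$, so $Q=\lambda_a(e^{2R_p}-1)$ is optimal and
\begin{equation}\label{e:scalar}
C_s(\bA,R_p)=\frac12\log\frac{\lambda_ue^{-2R_p}+\lambda_a(1-e^{-2R_p})}{\lambda_u}.
\end{equation}
Otherwise the capacity is zero. This is \cite[Theorem~1]{rck}.

For scalars, \eqref{e:sep} is equivalent to $\Lambda_\cU\preceq\Lambda_\cA$ for all pairs. For matrices the pairwise condition is weaker, and it does not suffice.

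\begin{proposition}\label{p:pair}
There are a source and an access structure with $d=4$ and $L=8$ such that $\Lambda_\cU\preceq\Lambda_\cA$ for all $\cA\in\bA$, $\cU\in\bU$, and $C_s(\bA,R_p)>C_G(\bA,R_p)$ for all sufficiently small $R_p>0$.
\end{proposition}
\begin{proof}See Appendix~\ref{a:pair}.\end{proof}

\subsection{Results for products of separated sources}
Partition $\cL$ into groups $\cL_1,\dots,\cL_m$ and split $X$ into subvectors $X_1,\dots,X_m$. Let $\bA_j$ be an access structure on $\cL_j$, and let $\bB$ be any access structure on $\iv1m$. Define
\begin{equation}\label{e:comp}
\pi(\cT)\triangleq\{j:\cT\cap\cL_j\in\bA_j\},\qquad\bA\triangleq\{\cT\subseteq\cL:\pi(\cT)\in\bB\}.
\end{equation}
Let $\cG(\bB)$ be the set of almost entropic functions $g$ on the subsets of $\iv0m$ such that, for $\cJ\subseteq\iv1m$,
\[
g(\{0\}\cup\cJ)-g(\cJ)=\begin{cases}0,&\cJ\in\bB,\\ g(0),&\cJ\notin\bB.\end{cases}
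\]
These are the entropy profiles of classical, almost perfect schemes for $\bB$, with a secret of size $g(0)$ and shares of sizes $g(j)$ \cite{csirmaz}.

\begin{theorem}\label{t:prod}
Assume that the sources $(X_j,Y_{\cL_j})$, $j\in\iv1m$, are independent and that the $j$-th one is separated for $\bA_j$. Let $C_j(p)$ be its capacity at public rate $p$, as given by Theorem~\ref{t:main}. Then, for $\bA$ as in \eqref{e:comp} and every $R_p\ge0$, $C_s(\bA,R_p)$ is the maximum of $g(0)$ over all $g\in\cG(\bB)$ and $p_1,\dots,p_m\ge0$ such that
\begin{equation}\label{e:prog}
g(j)\le C_j(p_j)\ \text{ for all }j\in\iv1m,\qquad\sum_{j=1}^mp_j+\sum_{j=1}^mg(j)-g(\iv1m)\le R_p .
\end{equation}
\end{theorem}
\begin{proof}See Section~\ref{s:prod}.\end{proof}

Thus it is optimal to generate one key with each group and to turn these independent keys into the shares of a classical scheme. The second step costs exactly the redundancy $\sum_jg(j)-g(\iv1m)$ of the shares.

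We say that the source consists of \emph{independent links} if $d=L$ and $(X_l,Y_l)$, $l\in\cL$, are independent pairs of scalars whose correlation coefficients satisfy $0<\rho_l^2<1$. Let $\iota_l\triangleq I(X_l;Y_l)=-\frac12\log(1-\rho_l^2)$, and define
\[
b_l(r)\triangleq\frac12\log\frac{\rho_l^2}{e^{-2r}-1+\rho_l^2}\quad\text{for }0\le r<\iota_l,\qquad b_l(r)\triangleq+\infty\quad\text{for }r\ge\iota_l .
\]

\begin{corollary}\label{c:links}
For independent links, every access structure $\bA$, and every $R_p\ge0$,
\begin{equation}\label{e:links}
C_s(\bA,R_p)=\max\Big\{g(0):g\in\cG(\bA),\ \sum_{l\in\cL}b_l(g(l))-g(\cL)\le R_p\Big\}.
\end{equation}
If $\iota_l=\iota$ for all $l$, then $\lim_{R_p\to\infty}C_s(\bA,R_p)=\iota/\bar\sigma(\bA)$, where $\bar\sigma(\bA)\triangleq\min\{\max_{l\in\cL}g(l):g\in\cG(\bA),\,g(0)=1\}$ is the classical almost entropic information ratio. No algorithm decides, given $L$ and $\bA$, whether this limit equals $\iota$.
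\end{corollary}
\begin{proof}See Appendix~\ref{a:cor}. The last statement relies on a theorem of Yashfe \cite{yashfe}.\end{proof}

\subsection{Results for threshold access structures}
For $t\in\iv1L$, let $\bA_t\triangleq\{\cA\subseteq\cL:|\cA|\ge t\}$.

\begin{corollary}\label{c:thr}
Let $R_p\ge0$.
\begin{enumerate}
\item For every source, $C_s(\bA_t,R_p)=C_G(\bA_t,R_p)$ when $t\in\{1,L\}$.
\item The same equality holds for any $t$ if $Y_l=H_lX+N_l$ with independent standard Gaussian noises, and $\frac{t-1}tO\preceq H_l^TH_l\preceq O$ for some matrix $O$ and all $l$.
\item For independent links and any $t$, $C_s(\bA_t,R_p)$ is the unique $R\in[0,\min_l\iota_l)$ such that
\begin{equation}\label{e:thr}
\sum_{l=1}^L\frac12\log\frac{\rho_l^2}{e^{-2R}-1+\rho_l^2}-tR=R_p .
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{a:cor}.\end{proof}

\begin{remark}
The converse in \cite{rck} bounds $C_s$ by the smallest secret-key capacity of a pair $(\cA,\cU)$. For vector sources this bound is not tight, even under separation. With $L\ge2$ identical links, $t=1$, and $R_p>0$, every pair achieves the key rate $R$ that solves $b_1(R)-R=R_p$, whereas the secret capacity solves $Lb_1(R)-R=R_p$.
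\end{remark}

\section{Converse Proof of Theorem~\ref{t:main}}\label{s:conv}
We first write the gap between an arbitrary auxiliary variable and a Gaussian test channel in terms of a monotone matrix function. We then use this function to improve the test channel.

Let $V$ be any random variable, with values in a Polish space, such that $I(V;X^n)<\infty$. All observation noises are independent of $(V,X^n)$. For $\Lambda\succeq\Lambda_\emptyset$, define
\begin{equation}\label{e:f}
f(\Lambda)\triangleq\frac1nI(V;X^n|Y_\Lambda^n)=\frac1n\big[I(V;X^n)-I(X^n;Y_\Lambda^n)+I(X^n;Y_\Lambda^n|V)\big].
\end{equation}
By sufficiency, $nf(\Lambda_\cT)=I(V;X^n|Y_\cT^n)=I(V;X^n)-I(V;Y^n_\cT)$. We use the I-MMSE formula \cite{gsv}: for a random vector $\xi$ with finite second moment,
\begin{equation}\label{e:immse}
I(\xi;\sqrt u\,\xi+N)=\frac12\int_0^u\mathbb E\big\|\xi-\mathbb E[\xi|\sqrt v\,\xi+N]\big\|^2dv .
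\end{equation}

\begin{lemma}\label{l:rep}
Fix $Q\succeq0$. There are symmetric matrices $\Gamma(\Lambda)$, $\Lambda\succeq\Lambda_\emptyset$, such that
\begin{enumerate}
\item[(a)] $f(\Lambda)-\varphi(\Lambda,Q)=\frac12\tr[(\Lambda+Q)^{-1}\Gamma(\Lambda)]$;
\item[(b)] $\Gamma(\Lambda)\preceq\Gamma(\Lambda')$ whenever $\Lambda\preceq\Lambda'$;
\item[(c)] $\Gamma(\Lambda)\succeq-Q-Q\Lambda^{-1}Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\widehat X(i)\triangleq\mathbb E[X(i)|V,Y_\Lambda^n]$, and define
\[
E(\Lambda)\triangleq\frac1n\sum_{i=1}^n\operatorname{Cov}\big(X(i)-\widehat X(i)\big),\qquad\Psi(\Lambda)\triangleq(\Lambda+Q)-(\Lambda+Q)E(\Lambda)(\Lambda+Q).
\]
Ignoring $V$ gives $E(\Lambda)\preceq\Lambda^{-1}$, so
\begin{equation}\label{e:low}
\Psi(\Lambda)\succeq-Q-Q\Lambda^{-1}Q .
\end{equation}

Write $P\triangleq\Lambda+Q$. For $\Delta\succeq0$, add the observations $Z(i)=\Delta X(i)+\Delta^{1/2}N'(i)$ and estimate $X(i)$ by $(P+\Delta)^{-1}(P\widehat X(i)+Z(i))$. The error of this estimate is
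\[
(P+\Delta)^{-1}\big[P(X(i)-\widehat X(i))-\Delta^{1/2}N'(i)\big],
\]
and the two terms in brackets are independent. The conditional mean has the smallest error matrix, so $(P+\Delta)E(\Lambda+\Delta)(P+\Delta)\preceq PE(\Lambda)P+\Delta$. Equivalently,
\begin{equation}\label{e:mono}
\Psi(\Lambda+\Delta)\succeq\Psi(\Lambda).
\end{equation}

Next, apply \eqref{e:immse} to $\xi=(P^{1/2}X(i))_{i\le n}$, conditionally on $(V,Y_\Lambda^n)$. By \eqref{e:f}, for $u\ge0$,
\[
f(\Lambda+uP)-f(\Lambda)=\frac12\int_0^u\tr[PE(\Lambda+vP)]\,dv-\frac12\log\frac{\det(\Lambda+uP)}{\det\Lambda}.
\]
Since $\Lambda+uP+Q=(1+u)P$, we also have
\[
\varphi(\Lambda+uP,Q)-\varphi(\Lambda,Q)=\frac d2\log(1+u)-\frac12\log\frac{\det(\Lambda+uP)}{\det\Lambda}.
\]
Hence $\delta\triangleq f-\varphi(\cdot,Q)$ satisfies
\begin{equation}\label{e:ray}
\delta(\Lambda)-\delta(\Lambda+uP)=\frac12\int_0^u\Big(\frac d{1+v}-\tr[PE(\Lambda+vP)]\Big)dv=\frac12\int_0^u\frac{\tr[P^{-1}\Psi(\Lambda+vP)]}{(1+v)^2}\,dv .
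\end{equation}
Let $u\to\infty$. As $P\succ0$, we have $\varphi(\Lambda+uP,Q)\to0$, and $(\Lambda+uP-\Lambda_\emptyset)^{-1}Y_{\Lambda+uP}\to X$ in probability. Lower semicontinuity of mutual information and data processing then give $I(V;Y^n_{\Lambda+uP})\to I(V;X^n)$. Thus $\delta(\Lambda+uP)\to0$. Define
\[
\Gamma(\Lambda)\triangleq\int_0^\infty\frac{\Psi\big((1+v)\Lambda+vQ\big)}{(1+v)^2}\,dv .
\]
The integral converges absolutely, because $\Psi(\Lambda+vP)-\Psi(\Lambda)$ is positive semidefinite by \eqref{e:mono}, and its trace against $P^{-1}$ is integrable with weight $(1+v)^{-2}$ by \eqref{e:ray}. Now (a) is the limit of \eqref{e:ray}. Part (b) follows from \eqref{e:mono}, since $(1+v)\Lambda+vQ$ is non-decreasing in $\Lambda$. Finally, the weight integrates to one, so $\Gamma(\Lambda)\succeq\Psi(\Lambda)$, and (c) follows from \eqref{e:low}.
\end{proof}

\begin{lemma}[Extremal inequality]\label{l:ext}
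If the source is separated for $\bA$, there is a single $Q\succeq0$ such that
\[
\varphi(\Lambda_\cA,Q)\le f(\Lambda_\cA)\ \text{ for all }\cA\in\bA,\qquad\varphi(\Lambda_\cU,Q)\ge f(\Lambda_\cU)\ \text{ for all }\cU\in\bU .
\]
Consequently,
\begin{equation}\label{e:ext}
\min_{\cU\in\bU}f(\Lambda_\cU)-\max_{\cA\in\bA}f(\Lambda_\cA)\le C_G\Big(\bA,\max_{\cA\in\bA}f(\Lambda_\cA)\Big).
\end{equation}
\end{lemma}
\begin{proof}
The set $\mathcal Q\triangleq\{Q\succeq0:\varphi(\Lambda_\cA,Q)\le f(\Lambda_\cA)\text{ for all }\cA\in\bA\}$ is compact and contains $0$. Choose $Q\in\mathcal Q$ that minimizes
\[
\gamma(Q)\triangleq\max_{\cU\in\bU}\big[f(\Lambda_\cU)-\varphi(\Lambda_\cU,Q)\big],
\]
and suppose that $\gamma(Q)>0$. Apply Lemma~\ref{l:rep} with this $Q$ and put $Q_\epsilon\triangleq Q+\epsilon\Gamma(\Lambda^\star)$. We have $Q(\Lambda^\star)^{-1}Q\preceq cQ$, where $c$ is the largest eigenvalue of $Q^{1/2}(\Lambda^\star)^{-1}Q^{1/2}$. Part (c) therefore gives $Q_\epsilon\succeq0$ for $0<\epsilon\le1/(1+c)$.

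The derivative of $\varphi(\Lambda_\cT,Q_\epsilon)$ at $\epsilon=0$ is $\ell_\cT\triangleq\frac12\tr[(\Lambda_\cT+Q)^{-1}\Gamma(\Lambda^\star)]$. By \eqref{e:sep} and parts (a) and (b),
\[
\ell_\cA\le f(\Lambda_\cA)-\varphi(\Lambda_\cA,Q),\qquad\ell_\cU\ge f(\Lambda_\cU)-\varphi(\Lambda_\cU,Q).
\]
The first inequality and the concavity of $\log\det$ yield
\[
\varphi(\Lambda_\cA,Q_\epsilon)\le\varphi(\Lambda_\cA,Q)+\epsilon\ell_\cA\le(1-\epsilon)\varphi(\Lambda_\cA,Q)+\epsilon f(\Lambda_\cA)\le f(\Lambda_\cA),
\]
so $Q_\epsilon\in\mathcal Q$. The second inequality yields $\gamma(Q_\epsilon)\le(1-\epsilon)\gamma(Q)+O(\epsilon^2)$, which contradicts the choice of $Q$ when $\epsilon$ is small. Hence $\gamma(Q)\le0$, as claimed. Inserting this $Q$ in \eqref{e:CG} gives \eqref{e:ext}.
\end{proof}

We can now prove the converse. Let the source be separated, take strategies that achieve $(R_p,R_s)$, and set $V\triangleq(M,S)$. Then $H(V)<\infty$ and $nf(\Lambda_\cT)=H(V|Y_\cT^n)-H(V|X^n)$. By \eqref{e:rel} and Fano's inequality, for $\cA\in\bA$,
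\[
nf(\Lambda_\cA)\le H(M)+H(S|M,Y_\cA^n)\le nR_p+o(n).
\]
For $\cU\in\bU$, degradation gives $H(M|Y_\cU^n)\ge H(M|Y_\cA^n)$. Together with \eqref{e:sec}, this implies
\[
nf(\Lambda_\cU)-nf(\Lambda_\cA)\ge H(S|M,Y_\cU^n)-H(S|M,Y_\cA^n)\ge nR_s-o(n).
\]
By \eqref{e:ext}, $R_s-o(1)\le C_G(\bA,R_p+o(1))$, and right-continuity gives $R_s\le C_G(\bA,R_p)$.

If instead $\Lambda_\cA\preceq\Lambda_\cU$ for some pair, then $H(S|M,Y_\cU^n)\le H(S|M,Y_\cA^n)=o(n)$, so $C_s=0$. Moreover, $C_G=0$ because $\varphi(\Lambda,Q)$ is non-increasing in $\Lambda$.

\section{Achievability Proof of Theorem~\ref{t:main}}\label{s:ach}
We first treat finite-valued auxiliary variables, in a two-layer form that also serves for Theorem~\ref{t:prod} and Proposition~\ref{p:pair}. We then pass to Gaussian test channels. Nothing in this section requires separation.

\subsection{Finite-valued auxiliary variables}
Bounds of the following type are known for discrete compound sources, e.g., \cite{tbs}. We include a proof, by the method of \cite{osrb}, because our observations are continuous.

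\begin{lemma}\label{l:ach}
Let $k\ge1$, and let $W,V$ be finite-valued and such that $(W,V)-X^k-Y_\cL^k$ is a Markov chain. Define $p$ and $r$ by
\begin{align*}
kp&=I(W;X^k)+\max_{\cA\in\bA}I(V;X^k|W,Y_\cA^k),\\
kr&=\min_{\cU\in\bU}I(V;X^k|W,Y_\cU^k)-\max_{\cA\in\bA}I(V;X^k|W,Y_\cA^k).
\end{align*}
If $R_p>0$ and $0\le R_s<rR_p/\max(R_p,p)$, then $(R_p,R_s)$ is achievable with finite-valued messages.
\end{lemma}
\begin{proof}
We recall the two standard bounds for random binning. Let $B$ be finite-valued and $D$ arbitrary, and put $\zeta\triangleq-\log p(B^q|D^q)$. Assign each value of $B^q$ to one of $K$ bins, uniformly and independently. On average over the assignment, and for every $\tau$, the bin index and $D^q$ determine $B^q$ with error probability at most $\mathbb P[\zeta>\tau]+e^\tau/K$. Also, the bin index is within total variation distance $2\mathbb P[\zeta<\tau]+\sqrt{Ke^{-\tau}}$ of being uniform and independent of $D^q$. Since $\mathbb E[1/p(B|D)]$ is finite, Chernoff's bound applies to $\zeta$. Hence the first quantity can be made exponentially small in $q$ if the bin rate is above $H(B|D)$, and the second if it is below $H(B|D)$.

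Let $\alpha\triangleq\max_\cA H(V|W,Y_\cA^k)$ and $\beta\triangleq\min_\cU H(V|W,Y_\cU^k)$. By the Markov chain,
\begin{equation}\label{e:ab}
kr=\beta-\alpha,\qquad kp=I(W;X^k)+\alpha-H(V|W,X^k).
\end{equation}
Choose $0<\theta<R_p/\max(R_p,p)$ with $R_s<\theta r$, and use $q\triangleq\lfloor\theta n/k\rfloor$ blocks of $k$ samples. Fix a small $\eta>0$. Assign to $W^q$ independent bin indices $F_1$ and $M_1$, with rates per block
\[
a_1\triangleq\max(0,H(W|X^k)-\eta)\quad\text{and}\quad H(W)+\eta-a_1 .
\]
Assign to $(W^q,V^q)$ independent bin indices $F_2$ and $M_2$, with rates
\[
a_2\triangleq\max(0,H(V|W,X^k)-\eta)\quad\text{and}\quad\alpha+\eta-a_2,
\]
and a further index $S\in\mathcal S$. An index of rate zero is constant. Put $F\triangleq(F_1,F_2)$ and $M\triangleq(M_1,M_2)$. The rate of $M$ is at most $kp+4\eta$ per block, so $M$ takes at most $e^{nR_p}$ values for small $\eta$ and large $n$. The rate of $(F_2,M_2,S)$ tends to $\alpha+\eta+kR_s/\theta$, which is below $\beta$ for small $\eta$. We can therefore fix the assignments so that the following hold with exponentially small errors.
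\begin{enumerate}
\item[(i)] $F_1$ is uniform and independent of $X^{kq}$, and $F_2$ is uniform and independent of $(W^q,X^{kq})$. Hence $F$ is uniform and independent of $X^{kq}$.
\item[(ii)] $(F_1,M_1)$ determines $W^q$, and $(F_2,M_2,W^q,Y_\cA^{kq})$ determines $V^q$ for each $\cA\in\bA$. Hence $(F,M,Y_\cA^{kq})$ determines $S$.
\item[(iii)] $(F_2,M_2,S)$ is uniform and independent of $(W^q,Y_\cU^{kq})$ for each $\cU\in\bU$. Hence $S$ is uniform and independent of $(F,M,Y_\cU^{kq})$.
\end{enumerate}
Now draw $F$ uniformly and independently of the source, and let the dealer draw $(W^q,V^q)$ from its conditional law given $(F,X^{kq})$, chosen arbitrarily where it is undefined. By (i), the joint law changes by an exponentially small amount, so the conclusions of (ii) and (iii) persist. Their errors are averages over $F$. Hence, for some value of $F$, the sum of these errors over all $\cA$ and $\cU$ is exponentially small. Fixing this value gives a strategy that satisfies \eqref{e:rel}. If $\epsilon$ is its total variation error in (iii), then
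\[
\log|\mathcal S|-H(S|M,Y_\cU^n)\le\epsilon\log|\mathcal S|+h_b(\epsilon),
\]
by a maximal coupling, Fano's inequality, and the concavity of the binary entropy $h_b$. This proves \eqref{e:sec}.
\end{proof}

\subsection{Gaussian auxiliary variables}
The case $R_p=0$ is trivial. For $R_p>0$, let $Q$ attain \eqref{e:CG} and put $V_G\triangleq Q^{1/2}X+N$, so that $I(V_G;X|Y_\cT)=\varphi(\Lambda_\cT,Q)$. Quantize $V_G$ with nested finite partitions that generate the Borel sets. For the quantized variable $V$, each $I(V;X|Y_\cT)$ increases to $\varphi(\Lambda_\cT,Q)$. Apply Lemma~\ref{l:ach} with $k=1$ and $W$ constant. Then $p\le R_p$ and $r$ tends to $C_G(\bA,R_p)$. Every $R_s<C_G(\bA,R_p)$ is thus achievable, with finite-valued messages.

\section{Proof of Theorem~\ref{t:prod}}\label{s:prod}
\subsection{Converse}
We extract a classical scheme from an arbitrary strategy, and use Lemma~\ref{l:ext} to bound the size of its shares. We need the following result.

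\begin{lemma}[Mat\'u\v s and Csirmaz {\cite[Theorem~1]{mcs}}]\label{l:tight}
If $h$ is almost entropic on the subsets of a finite set $\mathcal E$, then so is $\cJ\mapsto h(\cJ)-\sum_{j\in\cJ}[h(\mathcal E)-h(\mathcal E\setminus\{j\})]$.
\end{lemma}
The conclusion remains true if the term of one fixed element is omitted from the sum, since this amounts to adding an entropy function.

Take strategies that achieve $(R_p,R_s)$ and set $V\triangleq(M,S)$.

\emph{Step 1: two sets in each group.} Choose $(\cA_1,\dots,\cA_m)\in\bA_1\times\dots\times\bA_m$ to minimize $I(V;Y_{\cA_1}^n,\dots,Y_{\cA_m}^n)$. Put $B_j\triangleq Y_{\cA_j}^n$, $B\triangleq(B_j)_j$, and $V_j\triangleq(V,B_{-j})$. Then $V_j-X_j^n-Y_{\cL_j}^n$ is a Markov chain, and $I(V_j;X_j^n)\le H(V)<\infty$. For $\cT\subseteq\cL_j$, independence of the groups gives
\[
I(V;Y_\cT^n,B_{-j})=I(V;B_{-j})+I(V_j;Y_\cT^n).
\]
Hence $\cA_j$ minimizes $I(V_j;Y_\cA^n)$ over $\cA\in\bA_j$. Let $\cU_j$ maximize $I(V_j;Y_\cU^n)$ over the subsets $\cU$ of $\cL_j$ that are not in $\bA_j$. By separation, we can pass $B_j$ through a channel, with fresh randomness, to obtain $D_j$ such that $(X_j^n,D_j)$ has the law of $(X_j^n,Y_{\cU_j}^n)$. Put $D\triangleq(D_j)_j$, and define $p_j$ and $r_j$ by
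\begin{align*}
np_j&=I(V_j;X_j^n|B_j)=I(V;X_j^n|B),\\
nr_j&=I(V_j;B_j)-I(V_j;D_j)=I(V;B_j|B_{-j},D).
\end{align*}
Inequality \eqref{e:ext}, applied to the $j$-th source and to $V_j$, reads
\begin{equation}\label{e:rj}
r_j\le C_j(p_j).
\end{equation}

\emph{Step 2: a classical scheme.} For $\cJ\subseteq\iv1m$, define
\begin{equation}\label{e:gn}
g_n(\cJ)\triangleq\sum_{j\in\cJ}r_j-\frac1nI(M;B_\cJ|D),\qquad g_n(\{0\}\cup\cJ)\triangleq g_n(\cJ)+\frac1nH(S|M,B_\cJ,D).
\end{equation}
We claim that $g_n$ is almost entropic. Let $\widetilde B_j$ be a finite quantization of $B_j$. The joint entropies of $(S,\widetilde B_1,\dots,\widetilde B_m)$, conditioned on $(M,D)$, form an average of entropy functions, which is almost entropic. Apply Lemma~\ref{l:tight}, omitting the term of $S$. The resulting function takes on $\cJ\subseteq\iv1m$ the value
\[
H(\widetilde B_\cJ|M,D)-\sum_{j\in\cJ}H(\widetilde B_j|\widetilde B_{-j},V,D)=\sum_{j\in\cJ}I(V;\widetilde B_j|\widetilde B_{-j},D)-I(M;\widetilde B_\cJ|D),
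\]
where we used that the $\widetilde B_j$ are independent given $D$. Its value on $\{0\}\cup\cJ$ is larger by $H(S|M,\widetilde B_\cJ,D)$. All these values are linear combinations of terms $H(V|\widetilde B_{\cJ'},D)$ and $H(M|\widetilde B_{\cJ'},D)$. Since $H(V)<\infty$, these terms converge to their unquantized versions along nested partitions that generate the Borel sets. The limit function is $ng_n$, which proves the claim.

The set $\cT\triangleq\bigcup_{j\in\cJ}\cA_j\cup\bigcup_{j\notin\cJ}\cU_j$ satisfies $\pi(\cT)=\cJ$. Moreover, $(V,B_\cJ,D_{\cJ^c})$ has the law of $(V,Y_\cT^n)$, and $D_\cJ$ is generated from $B_\cJ$. Thus, by \eqref{e:rel} and \eqref{e:sec},
\begin{equation}\label{e:acc}
\frac1nH(S|M,B_\cJ,D)=\frac1nH(S|M,Y_\cT^n)\longrightarrow\begin{cases}0,&\cJ\in\bB,\\R_s,&\cJ\notin\bB.\end{cases}
\end{equation}

\emph{Step 3: the public rate.} We have
\begin{align}
nR_p&\ge I(M;B|D)+H(M|B,D)\nonumber\\
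&\overset{(a)}\ge I(M;B|D)+I(V;X^n|B)-o(n)\nonumber\\
&\overset{(b)}\ge I(M;B|D)+n\sum_jp_j-o(n)\nonumber\\
&\overset{(c)}\ge n\Big[\sum_jg_n(j)-g_n(\iv1m)+\sum_jp_j\Big]-o(n).\label{e:rate}
\end{align}
Here $(a)$ holds because $H(M|B,D)=H(V|B)-H(S|M,B,D)$ and by \eqref{e:acc}, $(b)$ holds because $X_1^n,\dots,X_m^n$ are independent given $B$, and $(c)$ follows from \eqref{e:gn} and $g_n(j)\le r_j$.

Since $g_n(\iv1m)\le\sum_jg_n(j)$, \eqref{e:rate} shows that the $p_j$ stay bounded as $n$ grows. So does $g_n$, by \eqref{e:rj} and \eqref{e:acc}. Pass to a convergent subsequence. By \eqref{e:acc}, the limit $g$ belongs to $\cG(\bB)$ and $g(0)=R_s$. It satisfies \eqref{e:prog} by \eqref{e:rj} and \eqref{e:rate}, because each $C_j$ is non-decreasing and right-continuous. The same compactness argument shows that the maximum in the theorem is attained.

\subsection{Achievability}
Let $(g,p_1,\dots,p_m)$ satisfy \eqref{e:prog} with $g\in\cG(\bB)$ and $g(0)>0$. Then some $g(j)$, $j\ge1$, is positive, so $R_p>0$. Fix $\eta>0$. There are finite-valued $Z_0,\dots,Z_m$ with $|H(Z_\cJ)-g(\cJ)|\le\eta$ for all $\cJ$, such that for each $j\ge1$ either $Z_j$ is constant or $H(Z_j)<g(j)$. To obtain them, approximate $(1-\epsilon)g$ closely for a small $\epsilon>0$, and replace $Z_j$ by a constant when $g(j)=0$.

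If $Z_j$ is not constant, choose $r_j\in(H(Z_j),g(j))$. Since $r_j<C_j(p_j)$, Section~\ref{s:ach} provides strategies of length $k$ for the $j$-th source that achieve $(p_j,r_j)$, with a finite-valued message $M_j$ and a secret $K_j\in\mathcal K_j$. If $Z_j$ is constant, take $M_j$ constant and $|\mathcal K_j|=1$. View $\mathcal K_j$ as a cyclic group. By lossless source coding, there is a function $\bar Z_j\in\mathcal K_j$ of $Z_j^k$ that determines $Z_j^k$ with vanishing error probability as $k\to\infty$. The dealer runs the $m$ strategies independently, draws $(Z_0^k,\dots,Z_m^k)$ locally, and sets
\[
V\triangleq Z_0^k,\qquad W\triangleq(M_j,\,K_j+\bar Z_j)_{j\in\iv1m}.
\]
We evaluate Lemma~\ref{l:ach} for this pair. Conditioning on all $(M_j,K_j)$ shows that $H(W|X^k)\ge H(\bar Z_1,\dots,\bar Z_m)\ge k(g(\iv1m)-\eta)-o(k)$. Hence, by \eqref{e:prog},
\[
I(W;X^k)\le\sum_j\big(kp_j+\log|\mathcal K_j|\big)-H(W|X^k)\le k(R_p+\eta)+o(k).
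\]
Let $\cT\subseteq\cL$ and $\cJ\triangleq\pi(\cT)$. From $(W,Y_\cT^k)$ one recovers $K_\cJ$, and then $Z_\cJ^k$, with vanishing error probability. For $\cT\in\bA$, Fano's inequality thus gives
\[
H(V|W,Y_\cT^k)\le kH(Z_0|Z_\cJ)+o(k)\le2k\eta+o(k).
\]
For $\cT\in\bU$, put $\Xi\triangleq(M_1,\dots,M_m,K_\cJ,Y_\cT^k)$, which is independent of $(Z_0^k,\dots,Z_m^k)$. Then
\begin{align*}
H(V|W,Y_\cT^k)&\ge H(V|Z_\cJ^k)-I\big(V;(K_j+\bar Z_j)_{j\notin\cJ}\,\big|\,Z_\cJ^k,\Xi\big)\\
&\ge kH(Z_0|Z_\cJ)-\sum_{j\notin\cJ}\big[\log|\mathcal K_j|-H(K_j|M_j,Y_{\cT\cap\cL_j}^k)\big]\\
&\ge k(g(0)-2\eta)-o(1),
\end{align*}
by independence of the groups and \eqref{e:sec}. In view of \eqref{e:ab}, Lemma~\ref{l:ach} applies with $p\le R_p+3\eta+o(1)$ and $r\ge g(0)-4\eta-o(1)$. Letting $k\to\infty$ and then $\eta\to0$ gives $C_s(\bA,R_p)\ge g(0)$.

\section{Concluding Remarks}\label{s:end}
We extended the Gaussian secret capacity of \cite{rck} from scalar sources to separated vector sources, and then to their independent products under an arbitrary outer access structure. For separated sources one Gaussian test channel is optimal, although no single pair of sets need determine the capacity. For products, key generation followed by classical secret sharing is optimal at every public rate.

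The capacity of general vector sources remains open. Proposition~\ref{p:pair} shows that it can exceed \eqref{e:CG} even under pairwise degradation. Corollary~\ref{c:links} shows that a general solution would determine the almost entropic information ratio of every access structure.

\appendices
\section{Proof of Proposition~\ref{p:pair}}\label{a:pair}
\emph{The source.} Let $X\sim\mathcal N(0,200I_4)$, let $e_1,\dots,e_4$ be the standard basis, and consider the orthonormal basis
\[
h_1=\tfrac12(1,1,1,1)^T,\quad h_2=\tfrac12(1,-1,1,-1)^T,\quad h_3=\tfrac12(1,1,-1,-1)^T,\quad h_4=\tfrac12(1,-1,-1,1)^T .
\]
For $a\in\iv14$, put $\Sigma_a\triangleq3e_ae_a^T+0.01I_4$. Let $\Sigma'_1,\dots,\Sigma'_4$ have eigenvectors $h_1,\dots,h_4$ and respective eigenvalue lists
\[
(181,1,9,9),\quad(1,181,9,9),\quad(9,9,181,1),\quad(9,9,1,181).
\]
We have $\Sigma_a\preceq\Sigma'_u$ for all $a,u$, because
\[
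3e_a^T(\Sigma'_u-0.01I_4)^{-1}e_a=\frac34\Big(\frac1{180.99}+\frac1{0.99}+\frac2{8.99}\Big)<1 .
\]
There are four strong and four weak participants. Strong participant $a$ observes $X+\xi_a$, and weak participant $u$ observes $X+\xi'_u$. The noises are independent and Gaussian, with covariances chosen so that the conditional covariance of $X$ is $\Sigma_a$ and $\Sigma'_u$, respectively. Weak participant $u$ also observes $\xi'_v+\xi_{uv}$ for each $v\ne u$, where the $\xi_{uv}\sim\mathcal N(0,0.01I_4)$ are independent. These extra observations do not help $u$ alone, but any two weak participants can compute $X$ up to a noise of covariance $0.01I_4$.

Let $\bU$ consist of the empty set and the four weak singletons. Every authorized set has conditional covariance at most some $\Sigma_a$, and every unauthorized set has conditional covariance at least some $\Sigma'_u$. Hence $\Lambda_\cU\preceq\Lambda_\cA$ for all pairs.

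\emph{Gaussian test channels.} Let $\kappa\triangleq50/0.76$. The function $\varphi(\Sigma^{-1},Q)=\frac12\log\det(I_4+Q^{1/2}\Sigma Q^{1/2})$ is concave in $\Sigma$, and the $\Sigma'_u$ average to $50I_4$. Thus
\[
\min_{\cU\in\bU}\varphi(\Lambda_\cU,Q)\le\tfrac12\log\det(I_4+50Q).
\]
Put $T_a\triangleq Q^{1/2}\Sigma_aQ^{1/2}$. Then $T_a\preceq50Q$, and the $T_a$ average to $0.76Q$. Since $\log\det(I_4+T_a)=\int_0^1\tr[T_a(I_4+sT_a)^{-1}]\,ds$,
\[
\max_{\cA\in\bA}\varphi(\Lambda_\cA,Q)\ge\frac18\sum_{a=1}^4\int_0^1\tr[T_a(I_4+50sQ)^{-1}]\,ds=\frac1{2\kappa}\log\det(I_4+50Q).
\]
It follows that $C_G(\bA,R_p)\le(\kappa-1)R_p$ for all $R_p$.

\emph{A binary test channel.} Let $\Theta\triangleq\operatorname{diag}(1,-1,1,-1)$ and $\psi(x)\triangleq x^T\Theta x$. Let $Y$ be jointly Gaussian with $X$, with $\operatorname{Cov}(X|Y)=\Sigma$. Then $\mathbb E[X|Y]$ has covariance $200I_4-\Sigma$, so
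\[
\nu(\Sigma)\triangleq\mathbb E\operatorname{Var}(\psi(X)|Y)=4\tr[\Theta\Sigma\Theta(200I_4-\Sigma)]+2\tr[(\Theta\Sigma)^2]=800\tr\Sigma-2\tr[(\Theta\Sigma)^2].
\]
The matrix $\Theta$ exchanges $h_1$ with $h_2$ and $h_3$ with $h_4$, so $\tr[(\Theta\Sigma'_u)^2]=2(181+81)=524$. Also, $\tr[(\Theta\Sigma_a)^2]=9.0604$. Hence $\nu(\Sigma'_u)=158952$ and $\nu(\Sigma_a)=2413.8792$, and
\begin{equation}\label{e:ratio}
\nu(\Sigma'_u)/\nu(\Sigma_a)>65.8>\kappa .
\end{equation}
By convergence in $L^2$, \eqref{e:ratio} still holds for all $a,u$ when $\psi$ is replaced by its truncation $\tilde\psi$ at a sufficiently high level. Let $V\in\{-1,1\}$ be drawn with $\mathbb E[V|X]=\epsilon\tilde\psi(X)$. Since $\log2-h_b(\frac{1+z}2)=z^2/2+O(z^4)$,
\[
I(V;X|Y)=\frac{\epsilon^2}2\,\mathbb E\operatorname{Var}(\tilde\psi(X)|Y)+O(\epsilon^4).
\]
By degradation, $\max_\cA I(V;X|Y_\cA)$ is attained at a strong singleton and $\min_\cU I(V;X|Y_\cU)$ at a weak singleton. For small $\epsilon$, Lemma~\ref{l:ach} with $k=1$ and $W$ constant therefore has $p>0$ and $r>(\kappa-1)p$. It gives $C_s(\bA,R_p)\ge rR_p/p>(\kappa-1)R_p$ for $0<R_p\le p$.

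\section{Proofs of Corollaries~\ref{c:links} and~\ref{c:thr}}\label{a:cor}
\emph{Corollary~\ref{c:links}.} Apply Theorem~\ref{t:prod} with $\cL_l=\{l\}$ and $\bB=\bA$. By \eqref{e:scalar},
\[
C_l(p)=\frac12\log\frac{1-\rho_l^2e^{-2p}}{1-\rho_l^2},
\]
so $r\le C_l(p)$ if and only if $p\ge b_l(r)-r$. This gives \eqref{e:links}. For identical links, $g\in\cG(\bA)$ is feasible at some finite $R_p$ exactly when $\max_lg(l)<\iota$. As $\cG(\bA)$ is a cone, the limit is $\iota/\bar\sigma(\bA)$.

Now take a connected matroid on $\iv0L$ with rank function $\mathrm{rk}$, and let $\bA\triangleq\{\cT\subseteq\cL:\mathrm{rk}(\{0\}\cup\cT)=\mathrm{rk}(\cT)\}$. By a theorem of Blakley and Kabatianski, in the form given in \cite[Claims~1 and~5, Theorem~18]{csirmaz}, $\mathrm{rk}$ is the only polymatroid $g$ that realizes $\bA$ with $g(0)=1$ and $g(l)\le1$ for all $l$. Thus $\bar\sigma(\bA)=1$ if and only if $\mathrm{rk}$ is almost entropic. A matroid is almost entropic if and only if its connected components are, and one-element components always are. An algorithm as in the corollary would therefore decide whether a given finite matroid is almost entropic. By \cite{yashfe}, no algorithm does so.

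\emph{Corollary~\ref{c:thr}.} For the first statement, \eqref{e:sep} holds with $\Lambda^\star=\Lambda_\emptyset$ if $t=1$, and with $\Lambda^\star=\Lambda_\cL$ if $t=L$. For the second, $\Lambda_\cT=\Lambda_\emptyset+\sum_{l\in\cT}H_l^TH_l$, so \eqref{e:sep} holds with $\Lambda^\star=\Lambda_\emptyset+(t-1)O$.

For the third, let $g\in\cG(\bA_t)$ with $g(0)=R$. If $|\cU|=t-1$ and $l\notin\cU$, then
\[
g(l)\ge g(\cU\cup\{l\})-g(\cU)\ge g(\cU\cup\{0\})-g(\cU)=R .
\]
Next, take $\cU=\iv1{t-1}$ and $l>t$. Submodularity for the sets $\cU\cup\{0,t\}$ and $\cU\cup\{0,l\}$ gives
\[
g(\cU\cup\{t,l\})-g(\cU\cup\{t\})\le g(\cU\cup\{l\})-g(\cU)-R\le g(l)-R .
\]
Hence $g(\iv1l)-g(\iv1{l-1})\le g(l)-R$ for $l>t$, and summing yields $\sum_lg(l)-g(\cL)\ge(L-t)R$. Since $b_l(r)-r$ is increasing,
\[
\sum_lb_l(g(l))-g(\cL)\ge\sum_l\big(b_l(R)-R\big)+(L-t)R=\sum_lb_l(R)-tR .
\]
Equality holds for $g(\cJ)=R\min(|\cJ|,t)$, $\cJ\subseteq\iv0L$, which is a multiple of the entropy function of Shamir's scheme \cite{shamir}. The right-hand side increases continuously and strictly from $0$ to $\infty$ on $[0,\min_l\iota_l)$, so \eqref{e:links} reduces to \eqref{e:thr}.

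\end{document}
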